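\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks

\begin{document}

\title{A square-root strong converse and a matching coding theorem for
finite-dimensional quantum wiretap channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Winter's ``pretty strong'' converse bounds the logarithmic size of a private
code for a degraded classical-input quantum wiretap channel by
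$nP(W)+O(\sqrt{n\log n})$, provided the transmission and privacy errors, in
purified distance, satisfy $\epsilon+2\delta<1$. Exponential strong converses
have since been proved for all finite-dimensional channels. We determine the
optimal code size at every block length up to $O(\sqrt n)$. For every
finite-dimensional memoryless quantum wiretap channel, degraded or not, and all
fixed $\epsilon,\delta>0$ with $\epsilon^2+\delta^2<1$, the optimal logarithmic
code size equals the private information of $n$ channel uses up to $O(\sqrt n)$.
In particular it is at most $nP(W)+O(\sqrt n)$.

The remainders depend on the channel only through its output dimensions, and
in the worst case over channels they are of optimal order. As a consequence,
near the regularized private capacity, both the strong converse exponent and
the error exponent are at least quadratic in the distance from it.
\end{abstract}

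\section{Introduction}
Information theoretic secrecy goes back to Shannon~\cite{Shannon}, and its
basic model of communication is the wiretap channel of Wyner~\cite{Wyner} and
Csisz\'ar and K\"orner~\cite{CK}. Its capacity was known long before anyone
could say what happens when the errors do not vanish. For classical channels,
the strong converse is due to Hayashi, Tyagi and Watanabe~\cite{HTW} in the
degraded case; see~\cite{GW,TW} for the general case. Yang, Schaefer and
Poor~\cite{YSP} gave second-order bounds.

For quantum outputs, Winter~\cite{Winter}, building on~\cite{MW}, proved that
a degraded classical-quantum-quantum (cqq-)wiretap channel obeys
\begin{equation}\label{eq:winter}
 \log M(n,\epsilon,\delta)\le nP(W)+O\bigl(\sqrt{n\log n}\bigr)
\end{equation}
if $\epsilon+2\delta<1$. He observed that such a bound fails in general for
$\epsilon^2+\delta^2>1$, and asked about the region in between. At the level
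of rates, this was settled in 2026. After the work of Kondra \emph{et
al.}~\cite{Kondra} on the quantum capacity, exponential strong converses for
private communication were proved by Wilde~\cite{WildeDeg} for degradable
channels, by Beigi and Tomamichel~\cite{BT} for all finite-dimensional channels
whose environment is held by the eavesdropper, and by Cheng, Hirche and
Tomamichel~\cite{CHT} for all finite-dimensional wiretap channels. The last
paper extends the method of~\cite{CT} and also gives a regularized formula for
the strong converse exponent.

These strong converse theorems are stated for a fixed rate above capacity. At
fixed errors, the approximation lemma behind~\cite{BT} costs a term of order
$\sqrt n\log n$. The scale $\sqrt n$ has been resolved for particular
channels, such as the quantum erasure channel~\cite{WildeEr}. On the
achievability side, second-order coding theorems such as~\cite{WildePos} use
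many copies of one fixed ensemble. This is a restriction when the capacity
formula needs regularization, because the best ensemble then changes with the
block length.

Here we show that for every finite-dimensional quantum wiretap channel, and
fixed $\epsilon,\delta>0$ with $\epsilon^2+\delta^2<1$,
\begin{equation}\label{eq:summary}
 \log M(n,\epsilon,\delta)=P^{(1)}(W^{\ox n})+O(\sqrt n),
\end{equation}
where $P^{(1)}$ is the private information. The upper bound improves
Eq.~\eqref{eq:winter} to the optimal order, without degradedness and with
quantum inputs. The lower bound says that the $n$-letter formula is achieved,
up to $O(\sqrt n)$, by a single block of length $n$.

We take from Beigi and Tomamichel~\cite{BT} the idea of approximating the
projector onto the image of the channel by a polynomial, and of tracking the
effect of that polynomial on min- and max-entropies. To this we add three
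things. We estimate the polynomial through its linear factors, which removes
the logarithmic loss. We pass to von Neumann entropies by summing tail bounds
for a single ensemble, so that no continuity bound is needed. Finally, for the
direct part, we prove that an optimal ensemble has a nearly flat component whose
overlap with the image of the channel is bounded below by a constant.

\section{Quantum wiretap channel and optimal code size}
A wiretap channel is a cptp map $W$ from $A$ to $B\ox E$, where Bob receives
$B$ and Eve receives $E$. All systems are finite-dimensional, logarithms are
natural, and
\[
 d:=\max\{|B|,|E|,2\}.
\]
A cqq-channel is the special case in which $W$ begins by measuring $A$ in a
fixed basis. The channel is degraded if Eve's marginal channel is Bob's followed
by a cptp map. For positive operators, $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$
is the fidelity. The purified distance of two states is
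$\sqrt{1-F^2}\le\|\rho-\sigma\|_1^{1/2}$.

An $n$-block code with $M$ messages consists of states $\alpha_u$ on $A^n$ and a
POVM $(D_u)$ on $B^n$, with $u\in[M]$. Let $\rho^{U\widehat UE^n}$ be the joint
state of the uniform message, Bob's estimate and Eve's output, and put
$\Delta^{U\widehat U}=\frac1M\sum_u\proj{uu}$. As in~\cite{Winter}, the code has
\emph{transmission error} $\epsilon$ and \emph{privacy error} $\delta$ if, for
some state $\sigma$ on $E^n$,
\begin{align}
 F(\rho^{U\widehat U},\Delta^{U\widehat U})&\ge\sqrt{1-\epsilon^2},\label{eq:eps}\\
 F(\rho^{UE^n},\Delta^U\ox\sigma)&\ge\sqrt{1-\delta^2}.\label{eq:delta}
\end{align}
We write $M(n,\epsilon,\delta)$ for the largest such $M$. The \emph{joint
fidelity} of a code is
$\max_\sigma F(\rho^{U\widehat UE^n},\Delta^{U\widehat U}\ox\sigma)$. Its square
is the criterion used in~\cite{CHT}. The private capacity $P(W)$ is the largest
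rate achievable with vanishing errors.

\begin{theorem}[Devetak~\cite{Devetak}; Cai/Winter/Yeung~\cite{CWY}]
\label{thm:cap}
Let
\[
 P_n:=P^{(1)}(W^{\ox n})=\sup\,\bigl[I(U:B^n)-I(U:E^n)\bigr],
\]
with the supremum over finite ensembles of states on $A^n$. Then
$P(W)=\sup_nP_n/n=\lim_nP_n/n$. For degraded cqq-channels, $P_n=nP(W)$ for all
$n$ (see~\cite[Thm.~1]{Winter}).
\end{theorem}

\medskip
Our main result is the following.

\begin{theorem}\label{thm:main}
There is a universal constant $c$ such that the following holds for every
finite-dimensional wiretap channel $W$ and every $n\ge1$.

(a) If $\epsilon,\delta\ge0$ and $\theta:=1-\epsilon^2-\delta^2>0$, then
$M=M(n,\epsilon,\delta)$ satisfies
\begin{equation}\label{eq:converse}
 \log M\le P_n+c\,(\log d)\sqrt{n\log\tfrac2\theta}+c\log\tfrac2\theta .
\end{equation}
The same bound holds for the size $M$ of any $n$-block code of joint fidelity
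at least $\theta\in(0,1]$.

(b) If $0<\epsilon,\delta<1$ and $\zeta:=\min\{\epsilon,\delta\}$, then
\begin{equation}\label{eq:direct}
 \log M(n,\epsilon,\delta)\ge P_n-c\,(\log d)\sqrt{n\log\tfrac2\zeta}.
\end{equation}
\end{theorem}

In particular, $\log M(n,\epsilon,\delta)\le nP(W)+O(\sqrt n)$ for fixed errors
with $\epsilon^2+\delta^2<1$. If both errors are also positive, we obtain
Eq.~\eqref{eq:summary}. For degraded cqq-channels it reads
$\log M(n,\epsilon,\delta)=nP(W)+O(\sqrt n)$. The errors in
Theorem~\ref{thm:main} may depend on $n$, which gives exponents.

\begin{corollary}\label{cor:exp}
There is a universal $c'>0$ such that for every finite-dimensional wiretap
channel:

(i) If $0<\gamma\le\log d$, every $n$-block code with
$\log M\ge n(P(W)+\gamma)$ has joint fidelity at most
$2\exp(-c'n\gamma^2/\log^2d)$.

(ii) If $0<\gamma\le P(W)$ and $n$ is large enough, there is an $n$-block code
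with $\log M\ge n(P(W)-\gamma)$ whose two errors are at most
$2\exp(-c'n\gamma^2/\log^2d)$.
\end{corollary}

\medskip
The proofs treat min- and max-entropies as norms on purifications, which we
set up first. Fix $n$ and abbreviate
\[
 g:=\sqrt n\,\log d\ \ge\ \log2 .
\]
Let $V:A\to B\ox E\ox G$ be a Stinespring isometry of $W$, let $\Pi_i$ be the
projector $VV^\dagger$ on the $i$-th output, and put
\[
 \Pi=\prod_{i=1}^n\Pi_i,\qquad N=\sum_{i=1}^n(\one-\Pi_i).
\]
The spectrum of $N$ lies in $\{0,\dots,n\}$, and $\Pi$ projects onto its kernel.

A \emph{family} $\phi=(\phi_u)_{u\in U}$ is a finite list of vectors in
$B^nE^nG^nR$, where $R$ is an auxiliary system. Families carry the inner product
$\ip\xi\phi=\sum_u\langle\xi_u|\phi_u\rangle$ and its norm $\|\phi\|$.
Operators such as $\Pi$ and $N$ act on each member. For $X\in\{B,E\}$, let
$\phi_u^X$ be the marginal of $\proj{\phi_u}$ on $X^n$, and set
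$\phi^X=\sum_u\phi_u^X$ and $\phi^{UX}=\sum_u\proj u\ox\phi_u^X$.

We call $\psi$ an \emph{output family} if $\|\psi\|=1$ and $\Pi\psi=\psi$.
Applying $V^{\dagger\ox n}$ shows that these are exactly the purified outputs of
input ensembles, with probabilities $\|\psi_u\|^2$. Hence $P_n$ is the supremum
of $S(U|E^n)-S(U|B^n)$ over output families.

\begin{definition}[Min- and max-entropy norms]
For a family $\phi$ and $X\in\{B,E\}$, let
\begin{align*}
 \|\phi\|_{X,1}&:=\max_{\sigma\text{ state}}\ \sum_uF(\sigma,\phi_u^X),\\
 \|\phi\|_{X,\infty}^2&:=\min\{\tr\sigma:\ \phi_u^X\le\sigma\text{ for all }u\}.
\end{align*}
\end{definition}

The squares of these quantities are the exponentials of $H_{\max}(U|X^n)$ and
$-H_{\min}(U|X^n)$. By semidefinite duality~\cite{KRS},
\begin{equation}\label{eq:guess}
 \|\phi\|_{X,\infty}^2=\max_{\Lambda}\sum_u\langle\phi_u|\Lambda_u|\phi_u\rangle ,
\end{equation}
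where $\Lambda$ ranges over POVMs on $X^n$. Also,
$F(\sigma,\phi_u^X)=\|\sqrt\sigma\,\phi_u\|_1$ when $\phi_u$ is read as a matrix
whose rows are indexed by $X^n$. Both quantities are therefore maxima of
seminorms, and they obey the triangle inequality.

\begin{lemma}\label{lem:norms}
(i) $|\ip\xi\phi|\le\|\xi\|_{X,\infty}\|\phi\|_{X,1}$.

(ii) Neither norm increases under $\phi_u\mapsto(K\ox L_u)\phi_u$, where $K$ is
a contraction on $X^n$ and the $L_u$ are contractions on the other systems.

(iii) If $K_u$ act on $X^n$ and $\sum_uK_uK_u^\dagger\le t\one$, then
$\|(K_u\phi_u)_u\|_{X,1}\le\sqrt t\,\|\phi\|$.
\end{lemma}
\begin{IEEEproof}
(i) If $\xi_u^X\le\sigma$, then
$|\langle\xi_u|\phi_u\rangle|\le F(\xi_u^X,\phi_u^X)\le F(\sigma,\phi_u^X)$.
Sum over $u$ and normalize $\sigma$.

(ii) Each $L_u$ can only decrease $\phi_u^X$. The operator $K$ replaces
$\sigma$ in the definition of $\|\cdot\|_{X,1}$ by $K^\dagger\sigma K$, of trace
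at most one. In Eq.~\eqref{eq:guess} it replaces the $\Lambda_u$ by
$K^\dagger\Lambda_uK$, whose sum is at most $\one$.

(iii) Use $\|\sqrt\sigma K_u\phi_u\|_1\le(\tr\sigma K_uK_u^\dagger)^{1/2}\|\phi_u\|$
and the Cauchy--Schwarz inequality.
\end{IEEEproof}

\medskip
The next lemma takes the place of~\cite[Lemma~3]{BT}. Polynomials with this
degree and accuracy are well known~\cite{KLS,BCWZ}. What matters here is that
the exponent in the norm bound is proportional to the degree, with no factor
$\log n$.

\begin{lemma}[Approximating the image]\label{lem:poly}
For each integer $k\ge1$ there is a real polynomial $f_k$ such that
$\|f_k(N)-\Pi\|\le e^{-k}$ in operator norm, and
\[
 \|f_k(N)\phi\|_{X,p}\le e^{23g\sqrt k}\,\|\phi\|_{X,p}
\]
for all families $\phi$, $X\in\{B,E\}$ and $p\in\{1,\infty\}$.
\end{lemma}
\begin{IEEEproof}
Write $\one-\Pi_i=\sum_{x,y}|x\rangle\!\langle y|^{X_i}\ox Z_{xy}$. There are at
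most $d^2$ terms, and each $Z_{xy}$ is a contraction. So
Lemma~\ref{lem:norms}(ii) gives
\begin{equation}\label{eq:N}
 \|N\phi\|_{X,p}\le d^2n\|\phi\|_{X,p}.
\end{equation}

Let $k\le n$ and $m=\lceil e\sqrt{n/k}\,\rceil$. With $y=\sin^2\vartheta$, the
Fej\'er kernel is the polynomial
\[
 Q(y)=\Bigl(\frac{\sin m\vartheta}{m\sin\vartheta}\Bigr)^2
     =\prod_{j=1}^{m-1}\Bigl(1-\frac{y}{\sin^2(j\pi/m)}\Bigr).
\]
It satisfies $0\le Q(y)\le1/(m^2y)$ on $(0,1]$. Taking $\vartheta=it$ with
$\sinh t=1$, and using $\sinh mt/\sinh t\le me^{(m-1)t}$, we also get
$Q(-1)\le(1+\sqrt2)^{2(m-1)}\le6^m$. Define
\[
 f_k(x)=Q(x/n)^k\prod_{j=1}^k\Bigl(1-\frac xj\Bigr).
\]
Then $f_k(0)=1$ and $f_k(1)=\dots=f_k(k)=0$. For integers $k<x\le n$,
\[
 |f_k(x)|\le\Bigl(\frac n{m^2x}\Bigr)^k\binom{x-1}k
 \le\Bigl(\frac k{e^2x}\cdot\frac{ex}k\Bigr)^k=e^{-k}.
\]
This proves the approximation.

The polynomial $f_k$ is a product of $km\le4\sqrt{nk}$ factors $1-x/x_0$ with
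$x_0>0$. By Eq.~\eqref{eq:N}, applying $\one-N/x_0$ multiplies
$\|\cdot\|_{X,p}$ by at most $d^2(1+n/x_0)$. The total factor is thus at most
\begin{align*}
 d^{2km}f_k(-n)&\le(6d^2)^{km}\prod_{j=1}^k\Bigl(1+\frac nj\Bigr)\\
 &\le d^{20\sqrt{nk}}\,e^{2\sqrt{nk}}\le e^{23g\sqrt k},
\end{align*}
where we used $6\le d^3$ and $\log(1+y)\le\sqrt y$. For $k>n$ take $f_k=f_n$,
noting that $f_n(N)=\Pi$.
\end{IEEEproof}

\medskip
We connect the norms to von Neumann entropies by the standard device of
rounding eigenvalues and pinching~\cite{TH}. A list $H=(H_u)$ of Hermitian
operators acts on families member by member, and $[H\in S]$ denotes its spectral
projector for $S\subset\mathbb R$. Relative to a unit family $\psi$, we write
$\Pr\{H\in S\}=\ip\psi{[H\in S]\psi}$ and $\av H=\ip\psi{H\psi}$.

\begin{lemma}[Surprisal observables]\label{lem:H}
For every unit family $\psi$ and $X\in\{B,E\}$ there is a list
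$H_X=(H_{X,u})$ of Hermitian operators on $X^n$ with
$0\le H_X\le\log(2|U|)$ such that, for all real $h$ and all $S\subset[h,\infty)$,
\begin{align}
 |\av{H_X}-S(U|X^n)|&\le5g,\label{eq:mean}\\
 \textstyle\sum_u[H_{X,u}\le h]&\le e^h\one,\label{eq:low}\\
 \|[H_X\in S]\psi\|_{X,\infty}^2&\le e^{5g-h}.\label{eq:high}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\nu=\lceil n\log d\rceil+1$. Obtain $\Omega$ from $\psi^X$ by rounding each
eigenvalue, including zero, up to the nearest element of
$\{1,e^{-1},\dots,e^{-(\nu-1)}\}$. Then $\psi^X\le\Omega$ and
$\tr\Omega\le e+1<4$. Let $\cP$ be the pinching onto the eigenspaces of
$\Omega$, and set
\[
 \tau_u=\cP(\psi_u^X)+\frac{\Omega}{|U|},\qquad
 H_{X,u}=\log(2\Omega)-\log\tau_u .
\]
Each $\tau_u$ commutes with $\Omega$, and $\sum_u\tau_u=\psi^X+\Omega\le2\Omega$.
This gives the range of $H_X$, and also $\sum_ue^{-H_{X,u}}\le\one$, which
implies Eq.~\eqref{eq:low}.

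The pinching inequality gives $\psi_u^X\le\nu\tau_u$. The projector
$K_u=[H_{X,u}\in S]$ commutes with $\tau_u$ and $\Omega$, so
\[
 K_u\psi_u^XK_u\le\nu K_u\tau_uK_u\le2\nu e^{-h}\Omega .
\]
Since $8\nu\le12g^2+16\le e^{5g}$, Eq.~\eqref{eq:high} follows.

Finally, with $\tau=\sum_u\proj u\ox\tau_u$ and
$D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$,
\[
 \av{H_X}-S(U|X^n)=D(\psi^{UX}\|\tau)-D(\psi^X\|2\Omega).
\]
For a state $\rho\le t\sigma$ we have $-\log\tr\sigma\le D(\rho\|\sigma)\le\log t$.
The first relative entropy therefore lies in $[-\log5,\log\nu]$, and the second
in $[-\log8,-\log2]$. This proves Eq.~\eqref{eq:mean}.
\end{IEEEproof}

\medskip
The observables $H_B$ and $H_E$ commute, because they act on different systems.
Both parts of Theorem~\ref{thm:main} use the following tail bound for them.

\begin{lemma}[Projection]\label{lem:proj}
Let $a,b$ be real and $\ell\ge1$ an integer. Suppose that $\|\phi\|\le1$ and
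\begin{equation}\label{eq:hyp}
 \|\Pi\phi\|\ge e^{-\ell},\quad \|\phi\|_{B,1}^2\le e^b,\quad
 \|\phi\|_{E,\infty}^2\le e^{-a}.
\end{equation}
Put $t_k=51g\sqrt{k+\ell}+2(k+\ell)$. Then the observables of the output family
$\chi=\Pi\phi/\|\Pi\phi\|$ satisfy, for every integer $k\ge1$,
\begin{align*}
 \Pr\{H_B\ge b+t_k\}&\le2e^{-k},\\
 \Pr\{H_E\le a-t_k\}&\le2e^{-k}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $\chi'=f_{k+\ell}(N)\phi/\|\Pi\phi\|$ and $r=\ell+23g\sqrt{k+\ell}$. By
Lemma~\ref{lem:poly}, $\|\chi-\chi'\|\le e^{-k}$ and
$\|\chi'\|_{X,p}\le e^r\|\phi\|_{X,p}$. Lemma~\ref{lem:norms}(i) and
Eq.~\eqref{eq:high} give
\begin{align*}
 \Pr\{H_B\ge h\}&\le e^{-k}+|\ip{[H_B\ge h]\chi}{\chi'}|\\
 &\le e^{-k}+e^{(5g-h+b)/2+r}.
\end{align*}
By Eq.~\eqref{eq:low} and Lemma~\ref{lem:norms}(iii),
$\|[H_E\le h]\chi\|_{E,1}\le e^{h/2}$. So in the same way
\[
 \Pr\{H_E\le h\}\le e^{-k}+e^{(h-a)/2+r}.
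\]
Both claims follow from $t_k\ge5g+2r+2k$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(a) Consider a code with $M$ messages. Let $\sigma_u$ be Eve's state for message
$u$. Its part on which Bob decodes correctly is
\[
 \sigma_u'=\tr_{B^n}\bigl[W^{\ox n}(\alpha_u)(D_u\ox\one)\bigr]\le\sigma_u ,
\]
and we put $s_u=\tr\sigma_u'$. We claim that for some state $\sigma$,
\begin{equation}\label{eq:joint}
 \frac1M\sum_uF(\sigma_u',\sigma)\ge\frac\theta2 .
\end{equation}
The maximum of the left side is the joint fidelity, so this is clear under the
joint criterion. Under the separate criteria, Eq.~\eqref{eq:eps} says
$\frac1M\sum_u\sqrt{s_u}\ge\sqrt{1-\epsilon^2}$. By concavity,
$\frac1M\sum_us_u\ge1-\epsilon^2$, and then
$\frac1M\sum_u\sqrt{1-s_u}\le\epsilon$. Subadditivity of $Y\mapsto\tr\sqrt Y$
gives $F(\sigma_u,\sigma)\le F(\sigma_u',\sigma)+\sqrt{1-s_u}$. With the
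$\sigma$ of Eq.~\eqref{eq:delta}, the left side of Eq.~\eqref{eq:joint} is
therefore at least $\sqrt{1-\delta^2}-\epsilon\ge\theta/2$.

Let $\psi$ be the output family of the code, with $\|\psi_u\|^2=1/M$ and $R$
sufficiently large. By Uhlmann's theorem there are vectors $\xi_u$ with
$\xi_u^E=\sigma/M$ and
$\langle\xi_u|\sqrt{D_u}|\psi_u\rangle=F(\sigma_u',\sigma)/M$. Put
$\phi_u=\sqrt{D_u}\,\xi_u$. Then $\|\phi\|\le\|\xi\|=1$, and
\[
 \|\Pi\phi\|\ge|\ip\phi\psi|\ge\theta/2 .
\]
Moreover $\phi_u^E\le\sigma/M$, and $\|\phi\|_{B,1}\le1$ by
Lemma~\ref{lem:norms}(iii). Thus Lemma~\ref{lem:proj} applies with
\[
 a=\log M,\qquad b=0,\qquad\ell=\lceil\log(2/\theta)\rceil .
\]

Its tail bounds hold for the same family $\chi$ for all $k$, so we can sum them.
Since $t_{k+1}-t_k\le t_1/2$ by concavity,
\[
 \av{H_B}\le t_1+\sum_{k\ge1}2e^{-k}(t_{k+1}-t_k)\le2t_1 ,
\]
and likewise $\av{H_E}\ge\log M-2t_1$. As $\chi$ is an output family,
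Eq.~\eqref{eq:mean} yields
\[
 P_n\ge S(U|E^n)_\chi-S(U|B^n)_\chi\ge\log M-4t_1-10g .
\]
This implies Eq.~\eqref{eq:converse}, because $\ell+1\le4\log(2/\theta)$.

(b) Since $P_n\le n\log d$, we may take $c\ge1$ and assume
$\log(2/\zeta)\le n$. Lemma~\ref{lem:local} below provides a unit family $\phi$
satisfying Eq.~\eqref{eq:hyp} with $\ell=5$ and $a-b\ge P_n-800g$. Choose
\[
 k=\lceil4\log(7/\zeta)+\log2\rceil,\qquad\eta=2e^{-k},
\]
so that $7\eta^{1/4}\le\zeta$. By Lemma~\ref{lem:proj}, the output family $\chi$
meets the hypothesis of Lemma~\ref{lem:code} below with $h_B=b+t_k$ and
$h_E=a-t_k$. Hence
\[
 \log M(n,\epsilon,\delta)\ge P_n-805g-2t_k-2k .
\]
Now $k$ is at most a universal multiple of $\log(2/\zeta)$, and
$\log(2/\zeta)\le\sqrt{n\log(2/\zeta)}$. This gives Eq.~\eqref{eq:direct}.
\end{IEEEproof}

\medskip
It remains to prove the two lemmas used in part (b). For the first, we slice the
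joint spectrum of $H_B$ and $H_E$ into squares of side $O(g)$. Each square may
have probability polynomially small in $n$. Using that probability to bound
$\|\Pi\phi\|$ in Lemma~\ref{lem:proj} would cost $\sqrt{n\log n}$. We avoid this
by showing that $\Pi$ hardly couples distant squares.

\begin{lemma}[Localization]\label{lem:local}
There are a unit family $\phi$ and numbers $a,b$ with $a-b\ge P_n-800g$ such
that Eq.~\eqref{eq:hyp} holds with $\ell=5$.
\end{lemma}
\begin{IEEEproof}
Take an output family $\psi$ with $S(U|E^n)-S(U|B^n)\ge P_n-g$. By
Carath\'eodory's theorem we may assume $|U|\le2d^{2n}$. Indeed, it suffices to
preserve the two average output states and the average difference of the two
output entropies, which are at most $2d^{2n}-1$ real parameters. The observables
$H_B,H_E$ of $\psi$ then take values in $[0,4n\log d]$.

Let $w=250g$. For $j=(j_B,j_E)\in\mathbb Z^2$ put
\[
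 \psi^{(j)}=\bigl[\lfloor H_B/w\rfloor=j_B\bigr]\,
            \bigl[\lfloor H_E/w\rfloor=j_E\bigr]\,\psi .
\]
These families are mutually orthogonal and sum to $\psi$. They vanish unless
$0\le j_B,j_E<T$, where $T=\lceil\sqrt n\,\rceil\le3g$.
Lemmas~\ref{lem:norms} and~\ref{lem:H} give, for $X\in\{B,E\}$,
\begin{equation}\label{eq:box}
\begin{split}
 \|\psi^{(j)}\|_{X,1}^2&\le e^{(j_X+1)w}\|\psi^{(j)}\|^2,\\
 \|\psi^{(j)}\|_{X,\infty}^2&\le e^{5g-j_Xw}.
\end{split}
\end{equation}

\emph{Choice of a diagonal.}
Let $p_s=\sum_{j_E-j_B=s}\|\psi^{(j)}\|^2$, and fix an $s$ maximizing $p_se^s$.
Then
\begin{equation}\label{eq:max}
 p_{s+i}\le e^{-i}p_s\qquad\text{for all }i\in\mathbb Z .
\end{equation}
The mean of $j_E-j_B$ is therefore at most $s+\sum_{i\ge1}ie^{-i}\le s+1$. It is
also at least $\av{H_E-H_B}/w-1$. With Eq.~\eqref{eq:mean}, this gives
\begin{equation}\label{eq:s}
 sw\ge P_n-11g-2w .
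\end{equation}
Some diagonal has probability at least $1/(2T)$, and its index is within $2T$ of
$s$. So $p_s\ge e^{-2T}/(2T)$. Let $\cJ$ be the set of $j$ with $j_E-j_B=s$ and
$\|\psi^{(j)}\|^2\ge p_s/(2T)$. A diagonal has at most $T$ nonzero squares, and
$2T\le e^T$. Hence
\begin{equation}\label{eq:J}
 \sum_{j\in\cJ}\|\psi^{(j)}\|^2\ge\frac{p_s}2,\qquad
 \min_{j\in\cJ}\|\psi^{(j)}\|^2\ge e^{-12g}.
\end{equation}
For $z\in\mathbb Z^2$ with $\|z\|_\infty=m$, Cauchy--Schwarz and
Eq.~\eqref{eq:max} give
\begin{equation}\label{eq:CS}
 \sum_{j\in\cJ}\|\psi^{(j)}\|\,\|\psi^{(j+z)}\|
 \le\sqrt{p_s\,p_{s+z_E-z_B}}\le e^mp_s .
\end{equation}

\emph{Distant squares.}
Let $m\ge2$, and choose $X$ with $|z_X|=m$. Of the two squares $j$ and $j+z$, we
measure the one with the smaller $X$-coordinate in $\|\cdot\|_{X,1}$ and the
other in $\|\cdot\|_{X,\infty}$. Lemma~\ref{lem:norms}(i), Lemma~\ref{lem:poly}
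and Eq.~\eqref{eq:box} then give
\begin{multline*}
 |\ip{\psi^{(j)}}{f_{5m}(N)\psi^{(j+z)}}|\\
 \le\exp\Bigl(23g\sqrt{5m}+\tfrac52g-\tfrac{m-1}2w\Bigr)\le e^{-24gm},
\end{multline*}
where we used $\sqrt{5m}\le1.6m$ and $m-1\ge m/2$. For $j\in\cJ$, the right side
is at most $e^{-5m-12g}\le e^{-5m}\|\psi^{(j)}\|^2$. Replacing $f_{5m}(N)$ by
$\Pi$ adds at most $e^{-5m}\|\psi^{(j)}\|\|\psi^{(j+z)}\|$. By Eq.~\eqref{eq:CS},
\begin{equation}\label{eq:far}
 \sum_{j\in\cJ}|\ip{\psi^{(j)}}{\Pi\psi^{(j+z)}}|\le2e^{-4m}p_s .
\end{equation}

\emph{Choice of a square.}
Let $\kappa=\max_{j\in\cJ}\|\Pi\psi^{(j)}\|/\|\psi^{(j)}\|$. For each of the
nine $z$ with $m\le1$, Eq.~\eqref{eq:CS} bounds the left side of
Eq.~\eqref{eq:far} by $e\kappa p_s$. For each $m\ge2$ there are $8m$ vectors $z$.
Since $\Pi\psi=\psi$,
\begin{align*}
 \frac{p_s}2&\le\sum_{j\in\cJ}\ip{\psi^{(j)}}\psi
 =\sum_z\sum_{j\in\cJ}\ip{\psi^{(j)}}{\Pi\psi^{(j+z)}}\\
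 &\le\Bigl(9e\kappa+\sum_{m\ge2}16me^{-4m}\Bigr)p_s
 \le\Bigl(9e\kappa+\frac14\Bigr)p_s .
\end{align*}
Thus $\kappa\ge1/(36e)>e^{-5}$. Let $j$ attain $\kappa$, and put
$\phi=\psi^{(j)}/\|\psi^{(j)}\|$. By Eqs.~\eqref{eq:box} and~\eqref{eq:J},
Eq.~\eqref{eq:hyp} holds with $b=(j_B+1)w$ and $a=j_Ew-17g$. Finally,
Eq.~\eqref{eq:s} gives $a-b\ge P_n-28g-3w\ge P_n-800g$.
\end{IEEEproof}

\medskip
The second lemma is a version of the one-shot coding theorem of Renes and
Renner~\cite{RR}. We give the proof in our notation.

\begin{lemma}[Coding]\label{lem:code}
Let $\chi$ be an output family whose observables satisfy
$\Pr\{H_B\ge h_B\}\le\eta$ and $\Pr\{H_E\le h_E\}\le\eta$, where $0<\eta<1$.
Then there is an $n$-block code with both errors at most $7\eta^{1/4}$ and
\[
 \log M\ge h_E-h_B-5g-2\log(2/\eta).
\]
\end{lemma}
\begin{IEEEproof}
Since $H_B\ge0$, we have $h_B>0$. Put
\[
 L=\lceil e^{h_B}/\eta\rceil\le2e^{h_B}/\eta,\qquad
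 M=\lfloor\eta e^{h_E-5g}/L\rfloor .
\]
If $M=0$, the asserted bound is negative and a code with one message suffices.
Otherwise $M$ satisfies the bound. Give each $u$ an independent uniform label
$z(u)=(m(u),l(u))\in[M]\times[L]$.

Suppose that Bob is told $l$, and applies the square-root measurement of the
projectors $K_u=[H_{B,u}<h_B]$ with $l(u)=l$. By the Hayashi--Nagaoka
inequality~\cite{HN}, the error operator for $u$ is at most
$2(\one-K_u)+4\sum_{u'}K_{u'}$, summed over $u'\ne u$ with $l(u')=l(u)$. By
Eq.~\eqref{eq:low}, his error probability $\mu$ has expectation at most
$2\eta+4e^{h_B}/L\le6\eta$.

For Eve, let $\xi=[H_E>h_E]\chi$, so that
$\|\chi^{UE}-\xi^{UE}\|_1\le2\sqrt\eta$. The leftover hash
lemma~\cite{Renner} states that for a family with $\|\xi\|\le1$,
\[
 \mathbb E\sum_z\Bigl\|\sum_{u:z(u)=z}\xi_u^E-\frac{\xi^E}{ML}\Bigr\|_1
 \le\sqrt{ML}\;\|\xi\|_{E,\infty}.
\]
By Eq.~\eqref{eq:high}, this is at most $\sqrt\eta$. Let $\beta$ be the same
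sum over $z$ with $\chi$ in place of $\xi$. Then $\mathbb E\beta\le5\sqrt\eta$.
Fix labels for which $\mu+3\beta\le21\sqrt\eta$.

Let $q_z$ be the probability of the label $z$. Let $\alpha_z$ be the average
input state given $z$, chosen arbitrarily if $q_z=0$. On this input, let
$\sigma_z$ be Eve's state and $\mu_z$ Bob's probability of decoding $m$
wrongly. Taking traces shows $\sum_z|q_z-\frac1{ML}|\le\beta$. Therefore
\[
 \frac1{ML}\sum_z\bigl(\mu_z+\|\sigma_z-\chi^E\|_1\bigr)
 \le\mu+3\beta\le21\sqrt\eta .
\]
Some fixed $l$ obeys the same bound on average over $m$. For the code
$m\mapsto\alpha_{(m,l)}$, each of the two pairs of states in Eqs.~\eqref{eq:eps}
and~\eqref{eq:delta}, with $\sigma=\chi^E$, differs by at most $42\sqrt\eta$ in
trace norm. Both purified distances are thus at most $7\eta^{1/4}$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Corollary~\ref{cor:exp}]
(i) Let $\theta>0$ be the joint fidelity and $x=\frac1n\log\frac2\theta$. Since
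$P_n\le nP(W)$, Eq.~\eqref{eq:converse} gives $\gamma\le c(\log d)\sqrt x+cx$.
So either $x\ge1\ge\gamma^2/\log^2d$, or $\gamma\le3c(\log d)\sqrt x$.

(ii) For large $n$ we have $P_n\ge n(P(W)-\gamma/2)$. Apply
Eq.~\eqref{eq:direct} with
$\epsilon=\delta=2\exp\bigl(-n\gamma^2/(2c\log d)^2\bigr)$.
\end{IEEEproof}

\section{Discussion}
For fixed positive errors with $\epsilon^2+\delta^2<1$, the private information
of $n$ uses of a finite-dimensional wiretap channel determines the optimal
logarithmic code size up to $O(\sqrt n)$. The proof of Theorem~\ref{thm:main}
never uses that the $n$ channels are identical. It therefore holds for any
product $W_1\ox\cdots\ox W_n$ with output dimensions at most $d$, with $P_n$ the
private information of the product. With a trivial eavesdropper, it shows that
the Holevo information of $n$ uses of a finite-dimensional quantum channel
governs ordinary classical communication in the same way.

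As bounds valid for all channels, Eqs.~\eqref{eq:converse} and~\eqref{eq:direct}
are sharp up to the constant, already among degraded classical channels. Let Bob
have the $q$-ary erasure channel with erasure probability $\frac12$, so that
$d=q+1$, and let Eve be trivial. Condition~\eqref{eq:eps} lies between maximal
and average error probability $\epsilon^2$. So for $0<\epsilon<1$ the normal
approximation~\cite{PPV} gives
\[
 \log M(n,\epsilon,\delta)=P_n+\tfrac12(\log q)\sqrt n\,\Phi^{-1}(\epsilon^2)+o(\sqrt n),
\]
where $\Phi$ is the standard normal distribution function. Recall that
$-\Phi^{-1}(x)=\Phi^{-1}(1-x)\sim\sqrt{2\log(1/x)}$ as $x\to0$. Hence small
$\epsilon=\delta$ matches the square-root term of Eq.~\eqref{eq:direct}, and
$\delta=0$ with $\epsilon$ near $1$ matches that of Eq.~\eqref{eq:converse}.
The last term of Eq.~\eqref{eq:converse} is needed because blind guessing
achieves $\theta=1/M$. The converse also cannot extend to
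$\epsilon^2+\delta^2>1$: there, Winter's mixture of a reliable code with a
constant input achieves the classical capacity of Bob's channel~\cite{Winter}.

Theorem~\ref{thm:main} does not identify the coefficient of $\sqrt n$, and we
have not tried to optimize $c$. Nor does it bound the speed at which $P_n/n$
approaches $P(W)$. It does reduce the corresponding coding question to that one:
for fixed positive errors with $\epsilon^2+\delta^2<1$, the expansion
$\log M(n,\epsilon,\delta)=nP(W)+O(\sqrt n)$ holds if and only if
$nP(W)-P_n=O(\sqrt n)$. It would be interesting to characterize the channels
with this property.

\end{document}
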